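# Nearly Optimal Quantile Constraints for Probabilistic Inversion

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Finitely many quantile constraints usually have many solutions. We determine, up to logarithmic factors, how close to a target distribution all solutions can be forced to lie, when the constraints concern linear combinations of $d$ variables and are adapted to the target. For every target on the unit ball, $O(n\log^5(n/\eta))$ such constraints confine the solutions on the ball as tightly in Cramér distance, up to $\eta$, as any $n-1$ expectation constraints whatever. A random choice of $L$ constraints, which needs only one-dimensional assessments, gives Wasserstein error $O((\log^5L/L)^{1/d})$, and the exponent $1/d$ is optimal. Constants depend on $d$. For margins with exponential tails this proves a quantitative form of a conjecture of Du, Kurowicka and Cooke: suitably chosen convolution constraints force approximate independence. In the plane, if coefficients must be non-negative and the target has a density bounded below on a disc, an error of order $1/\log L$ is unavoidable.

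**KEYWORDS**

Probabilistic inversion, quantile constraints, convolution constraints, Cramér–Wold theorem, quantization, Wasserstein distance.

## 1 Introduction

How much of a joint distribution is fixed by finitely many quantiles? We pose the question first for measures, as the proofs require, and then for random variables, as it arises in applications.

### 1.1 Formulation with measures

Fix $d\ge2$. Let $\mathcal P$ be the set of probability measures on the closed unit ball of $\mathbb R^d$. A half-space $\{x:\theta\cdot x\le t\}$ with $|\theta|=1$ is written $h=(\theta,t)$. Put $dh=d\theta\,dt$, where $d\theta$ is the uniform probability on the sphere. We use the distances

$$D(\nu,\mu)=\Big(\int(\nu(h)-\mu(h))^2dh\Big)^{1/2},$$

$$W_\alpha(\nu,\mu)=\inf E|\mathbf X-\mathbf X'|^\alpha,\qquad \beta(\nu,\mu)=\inf E\min(|\mathbf X-\mathbf X'|,1),$$

where $\alpha\in\{\frac12,1\}$ and the infima run over couplings of $\nu$ and $\mu$. The square of the Cramér distance $D$ is a constant multiple of the energy distance [21], and $W_1$ is the Wasserstein distance.

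**Definition 1 (Radius of a set of constraints)** *Given a target $\mu\in\mathcal P$ and bounded measurable functions $f_1,\dots,f_L$, a solution is a measure $\nu\in\mathcal P$ with $\int f_jd\nu=\int f_jd\mu$ for all $j$. The radius in a distance $\Delta$ is the supremum of $\Delta(\nu,\mu)$ over all solutions. If the $f_j$ are indicators of half-spaces, we speak of quantile constraints.*

Our benchmark is the quantization error

$$e_n(\mu,\Delta)=\inf\{\Delta(\omega,\mu):\omega\in\mathcal P\text{ is supported on at most }n\text{ points}\}.$$

Positive constants $C,c$ may change from line to line. They depend only on $d$ unless stated otherwise.

### 1.2 Formulation with random variables

Let $\mathbf Y=G(\mathbf X)$ be the output of a model. A quantile constraint prescribes $P\{\theta\cdot\mathbf Y\le t\}$, so it fixes one quantile of one linear combination of outputs. Probabilistic inversion seeks an input distribution which meets all the constraints. The radius is the largest error in the law of $\mathbf Y$ that a successful inversion can leave, whichever algorithm and starting distribution are used.

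### 1.3 Quantile constraints in uncertainty analysis

Du, Kurowicka and Cooke [9] impose quantile constraints by re-weighting a sample, using iterative proportional fitting (IPF) or their iterative PARFUM algorithm. They remark that nothing guides the choice of the starting distribution. They also propose to control dependence through quantiles of $aX+bY$, and conjecture that matching more quantiles of the convolution brings $X$ and $Y$ closer to independence. In their example a correlation of 0.5 falls to 0.1449 with seven quantiles of $X$, $Y$ and $X+Y$. It falls only to 0.1328 when $X+2Y$ and $X+4Y$ are added.

Both issues concern the radius. We obtain three main results.

1. For each $\mu\in\mathcal P$, quantile constraints adapted to $\mu$ are as effective in $D$ as the best expectation constraints of any kind, apart from a tolerance $\eta$ and logarithmic factors in their number. The same holds in $W_{1/2}$, up to a constant factor (Theorem 2).
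2. For each $\mu\in\mathcal P$, a random design of $L$ constraints attains the optimal worst-case order $L^{-1/d}$ in $W_1$, up to logarithms. It requires only one-dimensional information about $\mu$ and tolerates lack of fit (Theorem 3). The conjecture follows, for suitably chosen constraints and margins with exponential tails (Corollary 2).
3. In the plane with $a,b\ge0$, the best $W_1$-radius has exact order $1/\log L$ for every $\mu\in\mathcal P$ with a density bounded below on some disc (Theorem 4).

### 1.4 Organization of the paper

Section 2 reviews earlier work and gives the lower bound. Section 3 constructs the constraints and bounds their radius. Section 4 treats sample re-weighting, and section 5 treats convolution constraints and a dispersion model. Conclusions are in section 6. The basic inequality of section 3 is proved in the Appendix.

## 2 Existing results on finitely many constraints

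**Atomic solutions** Richter's theorem [2] states that the integrals of $L$ integrable functions under a probability measure are reproduced by some probability measure with at most $L+1$ atoms. It gives a lower bound for constraints of every kind.

**Proposition 1** *Any $L$ constraints have radius at least $e_{L+1}(\mu,\Delta)$. If $\mu$ gives mass at most $Kr^s$ to each ball of radius $r$, some solution has $W_1(\nu,\mu)\ge\beta(\nu,\mu)\ge cL^{-1/s}$, where $c$ depends on $K$ and $s$. The second statement also holds for measures on all of $\mathbb R^d$.*

**Proof.** Take the atomic solution. With $r=\min\{1,(2K(L+1))^{-1/s}\}$, at least half the mass of $\mu$ lies at distance $r$ or more from its atoms. Hence $\beta\ge r/2$. □

**Finitely many directions** A planar distribution with $n$ atoms is determined by its projections in $n+1$ directions [10]; see [22] for random projections. For a compactly supported planar target, Klebanov and Rachev [13] show that agreement in $m$ directions gives error $O(1/m)$ in a metric based on characteristic functions. Alberti et al. [1] recover wavelet-sparse signals from nearly as few directions as the sparsity.

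These results need few directions, but each direction carries infinitely many constraints. The question of also sampling within a direction is raised in [1]. Finite sets of directional quantiles are used numerically in [12].

**Quantitative Cramér–Wold theorems** Write $\mu_\theta$ for the projection of $\mu$ on $\theta$. Bobkov and Götze [4] prove that on $\mathcal P$

$$W_1(\nu,\mu)\le18\sup_\theta W_1(\nu_\theta,\mu_\theta)^{2/(d+2)}.$$

Restricted sets of directions are studied in [19]. A regular net of $L$ half-spaces makes the supremum $O(L^{-1/d})$, and so has radius $O(L^{-2/(d(d+2))})$. This bound applies to every target, but it is polynomially larger than the lower bound $L^{-1/d}$.

**General linear measurements** Indyk and Price [11] use trees of cubes to recover images in $W_1$ nearly as well as the best sparse approximation. Their measurements are specially built linear functionals, which are not quantiles. We also use a tree. The additional difficulty is that a half-space cannot isolate a cube, because its boundary crosses the whole domain.

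## 3 Designs of quantile constraints

We first introduce the random constraints and the notation needed to analyse them.

**Definition 2** *Let $\rho\in\mathcal P$, let $J\ge1$ be an integer, and put $w_k=8\sqrt d\,2^{-k}$. Draw independently $\theta$ uniform on the sphere, $z$ from $\rho$, $k$ uniform on $\{0,\dots,J-1\}$ and $U$ uniform on $[-1,1]$. A $(\rho,J)$-design consists of independent copies $h_1,\dots,h_L$ of $(\theta,\ \theta\cdot z+w_kU)$.*

Each $h_j$ has density

$$\lambda(\theta,t)=\frac1J\sum_{k=0}^{J-1}\frac{\rho\{z:|\theta\cdot z-t|\le w_k\}}{2w_k}\tag{1}$$

with respect to $dh$. The term $k=0$ shows that $\lambda\ge c/J$ for $|t|\le1$. The *lack of fit* $\varepsilon\ge0$ of $\nu$ is defined by

$$\varepsilon^2=\frac1L\sum_{j=1}^L(\nu(h_j)-\mu(h_j))^2.$$

**Random grid** Let $O$ be a uniformly distributed orthogonal matrix, and let $v$ be independent and uniform on $(-1,1)^d$. The *root* cube $O(v+[-2,2)^d)$ contains the unit ball. Repeated halving divides it into half-open cubes of level $k$, with side $\ell_k=2^{2-k}$. A cube $Q$ has side $\ell_Q$, centre $c_Q$ and parent $Q^+$.

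The grid is used only in the proofs, and $\mathbb E$ denotes expectation over it. For a signed measure $\tau$ put

$$S(\tau)=\sum_{k=1}^J\ \sum_{Q\text{ of level }k}\ell_k\,\tau(Q)^2.$$

The next estimate uses the Fourier method of discrepancy theory [3].

**Proposition 2** *For $\mu,\nu\in\mathcal P$ we have $\mathbb ES(\nu-\mu)\le CJD(\nu,\mu)^2$.*

**Proof.** Put $\tau=\nu-\mu$. The function $t\mapsto\tau(\theta,t)$ has Fourier transform $\hat\tau(r\theta)/(ir)$. Plancherel's theorem and polar coordinates give

$$D(\nu,\mu)^2=c\int|\hat\tau(\xi)|^2|\xi|^{-d-1}d\xi.$$

Let $\psi$ be the Fourier transform of the indicator of $[0,1)^d$, so that $|\psi(\xi)|^2\le\prod_i\min(1,4/\xi_i^2)$. Consider $\xi=r\theta$ on the part of the sphere where $|\theta_d|$ is the largest of the $|\theta_i|$. There $d\theta\le C\,d\theta_1\cdots d\theta_{d-1}$, the last factor is at most $4d/r^2$, and each other factor has integral at most $8/r$. By symmetry,

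$$\int|\psi(r\theta)|^2d\theta\le Cr^{-d-1}.$$

For $k\ge1$ the shift $v$ is uniform modulo $\ell=\ell_k$. Therefore

$$\mathbb E\sum_{Q\text{ of level }k}\tau(Q)^2=\ell^{-d}\,\mathbb E\int\tau(y+\ell O[0,1)^d)^2dy=\Big(\frac{\ell}{2\pi}\Big)^d\int|\hat\tau(\xi)|^2\,\mathbb E|\psi(\ell O^T\xi)|^2d\xi.$$

This is at most $CD(\nu,\mu)^2/\ell$. Multiply by $\ell$ and sum over $k$. □

**Heavy cubes** Fix an integer $n\ge1$ and put $Q^*=\{x:\operatorname{dist}(x,Q)\le\ell_Q\}$. A cube is *heavy* if its level is below $J$ and $\rho(Q^*)\ge1/n$. The root is heavy, and so is the parent of a heavy cube.

Let $\mathcal C$ be the set of children of heavy cubes. A member of $\mathcal C$ which is not heavy is *final* if its level is $J$, and *light* otherwise. The light and final cubes partition the root.

A point lies in at most $4^d$ sets $Q^*$ of one level. Each level therefore has at most $4^dn$ heavy cubes, and $\#\mathcal C\le CnJ$.

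Given $\mu,\nu\in\mathcal P$, write $\sigma=\nu-\mu$. For $Q\in\mathcal C$, let $\sigma_Q=\sigma(Q)\delta_{c_Q}$ if $Q$ is heavy, and let $\sigma_Q$ be the restriction of $\sigma$ to $Q$ otherwise. Let $a_Q$ be the total variation of $\sigma_Q$, and put

$$M=\sum_{Q\in\mathcal C}\ell_Qa_Q^2,\qquad H=\sum_{Q\text{ light}}\ell_Q\,\mu(Q)^2.$$

**Proposition 3** *For every measurable $\varphi$ which is bounded on the root,*

$$\int\varphi\,d\sigma=\sum_{Q\in\mathcal C}\int\big(\varphi(x)-\varphi(c_{Q^+})\big)\,d\sigma_Q(x).\tag{2}$$

*Moreover,*

$$W_\alpha(\nu,\mu)\le\sqrt d\sum_{Q\in\mathcal C}\ell_Q^\alpha a_Q,\tag{3}$$

$$\mathbb EM\le C\big(JD(\nu,\mu)^2+\mathbb EH+2^{-J}\big).\tag{4}$$

**Proof.** For $x$ in a light or final cube, expand $\varphi(x)-\varphi(c_{\rm root})$ as a telescoping sum through the centres of the heavy cubes containing $x$. Integration against $\sigma$, whose total mass is zero, gives (2). Since $|x-c_{Q^+}|\le\sqrt d\,\ell_Q$ on $Q$, Kantorovich duality gives (3).

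Because $\nu$ and $\mu$ are non-negative, a light cube satisfies

$$a_Q\le\nu(Q)+\mu(Q)\le|\sigma(Q)|+2\mu(Q).\tag{5}$$

The numbers $a_Q$ of the final cubes sum to at most 2. Thus $M\le2S(\sigma)+8H+4\ell_J$, and Proposition 2 gives (4). □

Inequality (5) is the reason that no smoothness of $\nu$ is needed. Non-negativity plays a comparable role in sparse recovery [8]. We can now state the basic inequality.

**Theorem 1** *There is $C_0\ge1$, depending only on $d$, with the following property. Let $h_1,\dots,h_L$ be a $(\rho,J)$-design, $L\ge2$. With probability at least $1-1/L$,*

$$D(\nu,\mu)^2\le CJ\varepsilon^2+\frac\kappa J\big(\mathbb EH+2^{-J}\big),\qquad\kappa=\frac{C_0\,nJ^2\log^3L}{L},\tag{6}$$

*simultaneously for all $\mu,\nu\in\mathcal P$ and all $n$ for which $\kappa\le1$.*

**Proof.** See the Appendix. □

The quantity $H$ does not involve $\nu$. It remains to choose $\rho$ so that $H$ is small.

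### 3.1 Constraints for a known target

**Theorem 2** *Let $\mu\in\mathcal P$, $n\ge1$ and $0<\eta\le\frac12$.*

*(a) There is a set of at most $Cn\log^5(n/\eta)$ quantile constraints all of whose solutions satisfy*
$$D(\nu,\mu)\le e_n(\mu,D)+\eta.$$

*(b) There is a set of at most $Cn\log^6(n/\eta)$ quantile constraints all of whose solutions satisfy*
$$W_{1/2}(\nu,\mu)\le C\big(e_n(\mu,W_{1/2})+\eta\big).$$

By Proposition 1, no $n-1$ constraints of any kind have radius below $e_n$. The comparison thus holds for each target separately.

**Proof.** (a) Choose $\omega$ with at most $n$ atoms and $D(\omega,\mu)\le e_n(\mu,D)+\eta/2$. Let $\rho$ be uniform on these atoms. A light cube contains none of them, so $\mu(Q)=(\mu-\omega)(Q)$. By Proposition 2,

$$\mathbb EH\le\mathbb ES(\mu-\omega)\le C_1JD(\omega,\mu)^2$$

for some $C_1\ge1$. Take $J=\lceil2\log_2(2/\eta)\rceil$, and take $L\le Cn\log^5(n/\eta)$ so large that $\kappa\le1/C_1$. Fix a design for which (6) holds. A solution has $\varepsilon=0$, and hence $D(\nu,\mu)^2\le D(\omega,\mu)^2+\eta^2/4$.

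(b) Let $Z$ be the support of a nearly best $n$-point approximation in $W_{1/2}$, and put $u(x)=\operatorname{dist}(x,Z)^{1/2}$. We may assume

$$e:=\int u\,d\mu\le e_n(\mu,W_{1/2})+\eta.$$

Let $\rho$ be the average of $u\,d\mu/e$ and the uniform distribution on $Z$. If $e=0$, use the uniform distribution alone. Define heavy cubes with $2n$ in place of $n$.

If $Q$ is light, then $Q^*$ misses $Z$, so $u\ge\sqrt{\ell_Q}$ on $Q$. It follows that

$$\sqrt{\ell_Q}\,\mu(Q)\le\int_Qu\,d\mu\le e/n.$$

Light cubes are disjoint. Hence $\sum_{\rm light}\sqrt{\ell_Q}\,\mu(Q)\le e$ and $H\le e^2/n$.

Take $J=\lceil\log_2(n/\eta^2)\rceil$, and take $L\le Cn\log^6(n/\eta)$ so large that $\kappa\le1/J$. For a design satisfying (6), every solution has $nJ^2D(\nu,\mu)^2\le e^2+\eta^2$. By (3), (5) and the Cauchy–Schwarz inequality,

$$W_{1/2}(\nu,\mu)\le C\big(\sqrt{nJ\,S(\sigma)}+e+2^{-J/2}\big).$$

Averaging over the grid and applying Proposition 2 bounds this by $C(\sqrt n\,JD(\nu,\mu)+e+\eta)\le C(e+\eta)$. □

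**Remark 1** *The half-spaces must depend on $\mu$. Any $L$ fixed half-spaces leave two points of a diameter, at distance $c/L$, unseparated. The corresponding point masses have $D\ge cL^{-1/2}$, although $e_1=0$.*

### 3.2 Constraints for an unknown target

Now take $\rho=\mu$. Given $\theta$, the number $\theta\cdot z$ is distributed as the quantile of $\mu_\theta$ at a uniformly random level. Each constraint can therefore be obtained from two one-dimensional assessments. The first asks for this quantile. The second asks for the probability of not exceeding the quantile plus $w_kU$.

**Theorem 3** *Let $\mu\in\mathcal P$ and $1<s\le d$. Suppose that, for every $r\le1$, the support of $\mu$ can be covered by $Kr^{-s}$ balls of radius $r$. (This always holds with $s=d$ and $K=3^d$.) Let $L\ge2$ and $J=\lceil2\log_2L\rceil$. With probability at least $1-1/L$, a $(\mu,J)$-design has the property that every $\nu\in\mathcal P$ satisfies*

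$$W_1(\nu,\mu)\le C\Big[\Big(\frac{\log^5L}{L}\Big)^{1/s}+(\varepsilon\log L)^{2/(s+1)}\Big].\tag{7}$$

*Here $\varepsilon$ is the lack of fit of $\nu$, and $C$ depends on $d$, $s$ and $K$.*

The design does not use $s$. By Proposition 1, the exponent $1/s$ is optimal whenever balls of radius $r$ have $\mu$-mass $O(r^s)$.

**Proof.** Let $n_0$ be the largest integer $n$ with $\kappa\le1$. If $n_0=0$ or $\varepsilon J>1$, then (7) follows from $W_1\le2$. Otherwise $cL/\log^5L\le n_0\le L$. Let $1\le n\le n_0$.

At level $k$, at most $C2^{ks}$ of the sets $Q^*$ meet the support of $\mu$. There are thus at most $C\min(n,2^{ks})$ heavy cubes at that level, and

$$\sum_{Q\in\mathcal C}\ell_Q\le C\sum_{k\ge0}2^{-k}\min(n,2^{ks})\le Cn^{1-1/s}.\tag{8}$$

A light cube has $\mu(Q)<1/n$. The sum of $\mu(Q)^2$ over the light cubes of level $k$ is therefore at most $Cn^{-2}\min(n,2^{ks})$. The same series gives $H\le Cn^{-1-1/s}$.

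Since $2^{-J}\le L^{-2}\le n^{-1-1/s}$, inequalities (4) and (6) yield

$$\mathbb EM\le C\big(J^2\varepsilon^2+n^{-1-1/s}\big).$$

By (3), (8) and the Cauchy–Schwarz inequality, $W_1(\nu,\mu)^2\le Cn^{1-1/s}M$ for every grid. Averaging gives

$$W_1(\nu,\mu)\le C\big(n^{-1/s}+n^{(s-1)/(2s)}J\varepsilon\big).$$

Choose $n=\lfloor\min\{n_0,(\varepsilon J)^{-2s/(s+1)}\}\rfloor$. □

### 3.3 Generalizations

Suppose that $\mu$ is the law of $G(\mathbf X)$, where $G$ is a Lipschitz map from a cube in $\mathbb R^s$ into the unit ball and $2\le s\le d$. The covering condition then holds with this $s$. Thus the exponent in (7) is set by the number of model parameters, even if there are more outputs.

Bounded support can be replaced by a tail condition on the target alone.

**Corollary 1** *Let $\mu$ be a probability measure on $\mathbb R^d$ with $\mu\{|x|>r\}\le Ke^{-r/K}$ for all $r>0$. For each $L\ge2$ there are $L+2d$ half-spaces such that every probability measure $\nu$ on $\mathbb R^d$ which agrees with $\mu$ on them satisfies*

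$$\beta(\nu,\mu)\le CL^{-1/d}(\log L)^{1+5/d},\tag{9}$$

*where $C$ depends on $d$ and $K$.*

**Proof.** Choose $r\le C\log L$ with $\mu\{|x|>r\}\le L^{-2}/(2d)$, and include the $2d$ half-spaces $\{\pm x_i\le r\}$. Both measures then give mass at most $L^{-2}$ to the complement of $[-r,r]^d$.

Move this mass to the origin and rescale by $1/(r\sqrt d)$, obtaining $\mu',\nu'\in\mathcal P$. Choose the other $L$ half-spaces by Theorem 3 for $\mu'$ with $s=d$, and scale them back. The lack of fit of $\nu'$ to $\mu'$ is at most $2L^{-2}$. Finally, $\beta(\nu,\mu)\le r\sqrt d\,W_1(\nu',\mu')+2L^{-2}$, and (7) applies. □

## 4 Sample re-weighting

Inequality (7) holds for all $\nu\in\mathcal P$ at once. It therefore applies to a re-weighted sample from the ball, even if the constraints are infeasible on that sample. The lack of fit can be computed from the weights, so (7) bounds the error of IPF or PARFUM at whatever step the algorithm is stopped.

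In the feasible case the number of steps can also be bounded in advance. Given $p$, let $r_j$ equal $\mu(h_j)/p(h_j)$ on $h_j$ and $\mu(h_j^c)/p(h_j^c)$ off $h_j$, with $0/0=0$. A PARFUM step replaces $p$ by $p'=L^{-1}\sum_jr_jp$. Write $I(\cdot|\cdot)$ for relative information. The following is the standard estimate for alternating minimization [7].

**Proposition 4** *Let $p^{(0)}\in\mathcal P$, and suppose that some solution $q$ has $I_0=I(q|p^{(0)})<\infty$. After $T$ PARFUM steps, $\varepsilon^2\le I_0/(2T)$.*

**Proof.** The functional $F(p)=L^{-1}\sum_jI(r_jp|p)$ does not increase, since $p'$ minimizes $\sum_jI(r_jp|\cdot)$ and $r_jp$ is an I-projection of $p$ (see [9, Theorem 1]). Concavity of the logarithm gives

$$I(q|p)-I(q|p')=\int\log\Big(\frac1L\sum_jr_j\Big)dq\ge\frac1L\sum_j\int\log r_j\,dq=F(p).$$

Hence $TF(p^{(T)})\le I_0$. Pinsker's inequality gives $F\ge2\varepsilon^2$. □

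The second term in (7) is then at most $(I_0\log^2L/T)^{1/(s+1)}$. For a feasible problem on $N$ equally weighted samples, $I_0\le\log N$.

## 5 Convolution constraints

If $\mu$ is a product measure, the constraint on $(\theta,t)$ prescribes a quantile of the convolution of the laws of $\theta_1X_1,\dots,\theta_dX_d$. These are the convolution constraints of [9].

### 5.1 Approximate independence

**Corollary 2** *Let $\mu=\mu_1\otimes\dots\otimes\mu_d$ satisfy the tail condition of Corollary 1. For each $L\ge2$ there are $L+2d$ convolution constraints such that every law $\nu$ meeting them satisfies (9). The same bound holds for the distance $\beta$ between $\nu$ and the product of its own margins. If the $\mu_i$ have bounded densities, no $L$ constraints force $\beta(\nu,\mu)<cL^{-1/d}$, where $c$ depends on $\mu$.*

**Proof.** Each margin satisfies $\beta(\nu_i,\mu_i)\le\beta(\nu,\mu)$, so $\beta(\nu,\bigotimes\nu_i)\le(d+1)\beta(\nu,\mu)$. Apply Corollary 1 and Proposition 1. □

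For the two exponential variables of [9], the best attainable error is thus $L^{-1/2}$, up to a factor $\log^{7/2}L$. The choice of constraints matters, because adding directions at a fixed set of quantile levels need not give independence.

**Example 1** *Let $\mu$ be standard normal on $\mathbb R^2$, and fix $m$ quantiles $t_1,\dots,t_m$ of its margin. Apply Richter's theorem to the law of the radius on $(0,\infty)$ and the functions $r\mapsto P\{r\cos\Theta\le t_i\}$, with $\Theta$ a uniform angle. This gives a mixture of uniform laws on at most $m+1$ circles which has the $m$ prescribed quantiles in every direction. It is singular and has absolutely continuous margins, so its coordinates are dependent.*

### 5.2 Non-negative coefficients

The computations in [9] use only $a,b\ge0$. Tomography with a limited range of angles is known to be severely unstable under noise [14]. We show that a logarithmic rate persists for exact constraints, however they are placed.

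**Theorem 4** *Let $\mu$ be a probability measure on $\mathbb R^2$ which dominates a positive multiple of Lebesgue measure on some disc. There is $c>0$, depending on $\mu$, with the following property. For any $L\ge2$ half-planes $\{ax+by\le t\}$ with $a,b\ge0$, some probability measure $\nu$, equal to $\mu$ outside the disc, agrees with $\mu$ on all of them and has*

$$\beta(\nu,\mu)\ge c/\log L.$$

*If $\mu$ is a product, one can also have $\beta(\nu,\nu_1\otimes\nu_2)\ge c/\log L$.*

*Conversely, there are $L$ such half-planes whose $W_1$-radius is at most $C/\log L$ for every target in $\mathcal P$.*

**Proof.** By repeating constraints we may assume that $L$ is large. After a rotation, translation and dilation, the half-planes are $h_j=\{v\le p_j+q_ju\}$ with $|q_j|\le1$. The disc contains $[-4,4]^2$, and $\mu\ge c_0\,du\,dv$ there. These changes alter $\beta$ by a bounded factor.

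*Step 1. A perturbation which nearly preserves the constraints.* Put $k=\lceil\log_2(1800L^3)\rceil$ and $R=8k$. Let $\chi$ be the indicator of $[-1,1]$ convolved $k$ times with the uniform density on $[-\frac1{2k},\frac1{2k}]$. Then $\chi$ is even, $0\le\chi\le1$, $\chi=1$ on $[-\frac12,\frac12]$, and $\chi=0$ outside $[-\frac32,\frac32]$. Its weak derivatives satisfy $|\chi^{(i)}|\le(2k)^i$ for $i\le k$. Define

$$g(u,v)=\sin(Ru)\chi(u)\chi(v),\qquad\Psi(p,q)=\iint_{v\le p+qu}g.$$

The function $g$ has integral zero, so $\Psi=0$ for $|p|\ge3$ and $|q|\le1$.

The two partial derivatives of $\Psi$ are $\int\sin(Ru)\,u^i\chi(u)\chi(p+qu)\,du$ for $i=0,1$. For $|q|\le1$, the factor multiplying the sine has $k$th derivative bounded by $2(4k)^k$. After $k$ integrations by parts, both partial derivatives are bounded by

$$\zeta=6(4k/R)^k=6\cdot2^{-k}.$$

*Step 2. An exact correction.* We use a separation argument of the kind found in [6]. Put $v_j(u)=p_j+q_ju$ and $m_{ij}=|p_i-p_j|+|q_i-q_j|$. Consider the set of $u\in[-1,1]$ with

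$$|v_i(u)-v_j(u)|<m_{ij}/(3L^2).$$

It is empty if $|q_i-q_j|<m_{ij}/3$, and otherwise has length at most $2/L^2$. Removing these sets for all pairs leaves a set $\Gamma\subset[-1,1]$ with $|\Gamma|\ge1$.

For $u\in\Gamma$, put $\Psi_u(v_j(u))=\Psi(p_j,q_j)$, put $\Psi_u(v)=0$ for $|v|\ge4$, and interpolate linearly. We have $|\Psi(p_j,q_j)|\le\zeta(4-|v_j(u)|)_+$. Hence $\Psi_u$ is well defined and has Lipschitz constant at most $3L^2\zeta\le1/(100L)$.

Set $g_1(u,v)=\mathbb I_\Gamma(u)\Psi_u'(v)/|\Gamma|$. This function is bounded by $1/(100L)$ and vanishes outside $[-1,1]\times[-4,4]$. Its total integral is zero, and its integral over $h_j$ is $\Psi(p_j,q_j)$. Therefore

$$\nu=\mu+\tfrac12c_0(g-g_1)\,du\,dv$$

is a probability measure which meets every constraint exactly.

*Step 3. The distance.* The function $\varphi=\sin(Ru)/R$ satisfies $|\varphi(z)-\varphi(z')|\le\min(|z-z'|,1)$. Also $\iint\varphi g\ge7/(8R)$ and $\iint|\varphi g_1|\le0.16/R$. Thus $\beta(\nu,\mu)\ge c_0/(4R)\ge c/\log L$.

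The original coordinates correspond to $q=\pm1$, and the margins of $g$ have densities $\partial_p\Psi(p,\pm1)$. The margins of $\nu$ are therefore within $C/L$ of those of $\mu$ in total variation. This gives the assertion about products.

*Step 4. The converse.* Return to the original coordinates, and let $m=\lfloor c_1\log L\rfloor$ with $c_1$ small. For each $b\in\{0,1/m,\dots,1\}$, constrain $x+by$ at $\lfloor L/(m+1)\rfloor$ equally spaced thresholds spanning $[-2,2]$.

For any solution and any $r\le m$, the polynomial $b\mapsto\int(x+by)^rd(\nu-\mu)$ is at most $C^m/L$ in absolute value at these $m+1$ nodes. By Lagrange interpolation its coefficients satisfy a bound of the same form. Hence so do all mixed moments of $\nu-\mu$ of degree at most $m$.

By Jackson's theorem, a 1-Lipschitz function vanishing at the origin is within $C/m$ on $[-1,1]^2$ of a polynomial of degree $m$. This polynomial is bounded by $C$ on the square, so its coefficients are at most $C^m$. It follows that $W_1\le C/m+C^m/L\le C/\log L$. □

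**Example 2** *In the dispersion model of [9], the plume spread at distance $x$ is $Ax^B$. Its logarithm is $\log A+B\log x$, and both coefficients are non-negative for $x\ge1$. Suppose that the assessments come from a fixed law of $(\log A,B)$ with a density bounded below on some disc. By Theorem 4, any $L$ assessed quantiles at such distances leave a solution at distance $c/\log L$ from that law.*

## 6 Conclusions

For bounded targets in fixed dimension, little is lost by restricting probabilistic inversion to quantiles of linear combinations. In $D$ and $W_{1/2}$ they match the best expectation constraints for each target, up to the tolerance and the factors in Theorem 2. In $W_1$ they attain the optimal worst-case exponent, with a design that needs only one-dimensional assessments. The bounds cover all solutions, so they also limit the influence of the starting distribution and of the algorithm.

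Convolution constraints do produce approximate independence. In general the set of quantile levels must grow, and a polynomial rate requires differences of the variables as well as sums.

Our constants grow quickly with $d$, and the powers of the logarithm are unlikely to be sharp. We do not know whether Theorem 2 holds for $W_1$, or whether Theorem 3 holds when all directions and quantile levels are chosen in advance.

## Appendix

**Proof of Theorem 1.** Steps 1 and 2 prove a sampling inequality of a known type [17, 20], using Maurey's empirical method [16] and medians of means [15]. Step 3 shows that the design makes this inequality effective for every difference of probability measures.

Write $\lambda$ also for the measure with density (1), and $\lambda_L$ for the empirical distribution of $h_1,\dots,h_L$. We work on $\{\lambda>0\}$, which almost surely carries both. A *dipole* is a function

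$$\xi(h)=\gamma\,\frac{\mathbb I_h(x)-\mathbb I_h(y)}{\sqrt{\lambda(h)}},\qquad\gamma\in\mathbb R,\quad x,y\in\mathbb R^d.$$

We use two standard facts. First, $2L$ affine inequalities in $m$ real unknowns have at most $(2L+1)^m$ patterns of truth values, by [23] and Sauer's lemma [18]. Second, suppose that a class $\mathcal A$ picks out at most $\Pi$ subsets from any $2L$ points. The relative Vapnik–Chervonenkis inequality [5, Theorem 5.1] implies that, with probability at least $1-p$,

$$\lambda(A)\le2\lambda_L(A)+\frac{4(\log\Pi+\log(4/p))}{L}\qquad\text{for all }A\in\mathcal A.\tag{10}$$

*Step 1. The random event.* Let $r$ be the least odd integer with $r\ge2\log_2L$. Put $i_0=\lceil\log_4L\rceil$ and $m_i=128\cdot4^i$. Let $\mathcal A_i$ consist of the sets $\{|\tilde f|>1\}$, where $\tilde f$ is the pointwise median of $r$ functions, each a sum of $m_i$ dipoles.

Fix $2L$ half-spaces. Each of the $2m_ir$ points occurring in the dipoles has at most $(2L+1)^d$ membership patterns. Given these patterns, each of the $r$ sums is linear in its $m_i$ coefficients. Its comparisons with $1$ and $-1$ therefore have at most $(2L+1)^{2m_i}$ patterns. These comparisons determine where $|\tilde f|>1$. Hence

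$$\Pi\le(2L+1)^{(2d+2)m_ir}.$$

Apply (10) with $p=1/(i_0L)$. With probability at least $1-1/L$,

$$\lambda(A)\le2\lambda_L(A)+C4^i\,\frac{\log^2L}{L}\qquad(A\in\mathcal A_i,\ 1\le i\le i_0).\tag{11}$$

Fix a design satisfying (11). This event involves only $\rho$, $J$ and $L$.

*Step 2. A sampling inequality.* Let $\xi$ be a random dipole with $E\xi(h)^2\le V$ for every $h$, where $V>0$. Put $f=E\xi$. We claim that

$$\int f^2d\lambda\le43\int f^2d\lambda_L+CV\frac{\log^3L}{L}.\tag{12}$$

Put $b_i=2^{-i}\sqrt V$, so that $|f|\le b_0$. Fix $i$ with $1\le i\le i_0$. By Chebyshev's inequality, the mean of $m_i$ independent copies of $\xi(h)$ differs from $f(h)$ by more than $b_i/4$ with probability at most $1/8$. For the median $\tilde f(h)$ of $r$ independent such means, this probability is at most $2^r8^{-r/2}\le1/L$.

By Fubini's theorem there is a realization of $\tilde f$ for which the set $\mathcal E=\{|\tilde f-f|>b_i/4\}$ satisfies $\lambda(\mathcal E)+2\lambda_L(\mathcal E)\le3/L$. Multiples of dipoles are dipoles, so $A=\{|\tilde f|>3b_i/4\}$ belongs to $\mathcal A_i$. Furthermore,

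$$\{|f|>b_i\}\subset A\cup\mathcal E,\qquad A\subset\{|f|>b_i/2\}\cup\mathcal E.$$

From (11) we obtain

$$\lambda\{|f|>b_i\}\le2\lambda_L\{|f|>b_i/2\}+C4^i\,\frac{\log^2L}{L}.$$

Insert this in

$$\int f^2d\lambda\le b_{i_0}^2+\sum_{i=1}^{i_0}4b_i^2\,\lambda\{|f|>b_i\}.$$

We have $b_{i_0}^2\le V/L$ and $4^ib_i^2=V$. At every point, $\sum_i8b_i^2\,\mathbb I\{|f|>b_i/2\}\le\frac{128}{3}f^2$. This proves (12).

*Step 3. The difference $\nu-\mu$ as a mean of dipoles.* Fix $\mu$, $\nu$, $n$ and a grid. We may assume $\nu\ne\mu$, and then $M>0$ by (2).

Choose $Q\in\mathcal C$ with probability $\ell_Qa_Q^2/M$, and then choose $x$ from $|\sigma_Q|/a_Q$. Put

$$y=c_{Q^+},\qquad\gamma=\frac{M}{\ell_Qa_Q}\,\frac{d\sigma_Q}{d|\sigma_Q|}(x).$$

By (2) with $\varphi=\mathbb I_h$, the resulting dipole has mean $f(h)=\sigma(h)/\sqrt{\lambda(h)}$.

Say that $h$ *cuts* a cube if the boundary of $h$ meets the closure of that cube. The dipole vanishes at $h$ unless $h$ cuts $Q^+$. Consequently

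$$\lambda(h)\,E\xi(h)^2\le M\sum_{Q\in\mathcal C,\ h\text{ cuts }Q^+}\frac1{\ell_Q}=2^{d+1}M\sum_{P\text{ heavy},\ h\text{ cuts }P}\frac1{\ell_P}.\tag{13}$$

Suppose that $h=(\theta,t)$ cuts a cube $P$ of level $k$. Since $(\sqrt d+1)\ell_k\le w_k$, the set $P^*$ lies in the slab $\{z:|\theta\cdot z-t|\le w_k\}$. For heavy $P$ this set has $\rho$-mass at least $1/n$, and the sets of one level overlap at most $4^d$ times. The number of heavy cubes of level $k$ cut by $h$ is therefore at most

$$4^dn\,\rho\{z:|\theta\cdot z-t|\le w_k\}.$$

By (1), the last sum in (13) is at most $CnJ\lambda(h)$. Thus $E\xi(h)^2\le CnJM$ for every $h$.

*Step 4. Conclusion.* We have $\sigma(h)=0$ for $|t|>1$, and $\lambda\ge c/J$ for $|t|\le1$. Hence

$$\int f^2d\lambda=D(\nu,\mu)^2,\qquad\int f^2d\lambda_L\le CJ\varepsilon^2.$$

Inequality (12) with $V=CnJM$ gives, for every grid,

$$D(\nu,\mu)^2\le CJ\varepsilon^2+C\,\frac{nJ\log^3L}{L}\,M.$$

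Average over the grid and use (4). If $C_0$ is large enough,

$$D(\nu,\mu)^2\le CJ\varepsilon^2+\frac\kappa2D(\nu,\mu)^2+\frac\kappa{2J}\big(\mathbb EH+2^{-J}\big).$$

For $\kappa\le1$ the middle term can be absorbed on the left, which gives (6). □
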